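# The Exact Link-by-Link Denial-of-Service Tolerance of the Signed-Power Fixed-Time Distributed Observer, and How One Extra State Removes the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much denial of service the standard fixed-time distributed observer, with a signed-power coupling on each edge, can tolerate. The network is any directed graph in which the exosystem is globally reachable. Each link has its own bound on the fraction of time it is blocked, and no dwell time or frequency bound is imposed. It is shown that some gain yields fixed-time convergence under all such attacks if and only if the value of a cut linear program is less than one. For $N$ strongly connected agents whose directed edges are attacked separately, the critical common fraction is $1/N$. For connected undirected networks it is determined by the Held–Karp bound of the traveling salesman problem. No observer that averages with positive scalar weights does better. The proof rests on a necessary and sufficient condition for an individual attack, with a gain bound independent of the number of switchings. One extra scalar state per agent is then shown to remove the limit: a continuous time-invariant observer tolerates all fractions below one, without knowing the graph or the fractions. Within its tolerance, either observer gives practical fixed-time cooperative output regulation of uncertain strict-feedback agents.

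**Index Terms:** Cooperative output regulation, distributed observers, fixed-time control, denial-of-service attacks, switching directed graphs.

## I. Introduction

In cooperative output regulation (COR), a group of agents must track or reject a signal that only some of them receive. The usual solution gives each agent a distributed observer of the exosystem [1]. Denial-of-service (DoS) attacks [2] on the communication network act on this observer, so its tolerance decides the resilience of the design.

Tasks with deadlines call for fixed-time convergence [3]. Cao, Liu, Ye, Zhang and Feng [4] obtain practical fixed-time COR of uncertain nonlinear agents under DoS attacks over undirected graphs. Their attacker may choose which links to block. However, their duration bound applies to the union of all blocked intervals, so the whole network must be intact for a positive fraction of the time. The follow-up [5] treats directed graphs when all links are blocked together, and lists other attack modes as future work. Neither result covers an attacker who is limited on each link but always keeps some link blocked.

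The literature on switching graphs does not settle this case. Asymptotic consensus under Lipschitz protocols is governed by joint connectivity [6], [7]. Finite-time and fixed-time results require the graph to be connected, or to have a spanning tree, at all times or for a sufficient total time [8]–[10]. It is observed in [8], [9] that joint connectivity does not suffice, although sufficiency is asserted for a class of leaderless protocols in [11]. None of these works gives an exact condition.

This paper finds the exact condition for the observer of [4] on arbitrary directed graphs. The contributions are as follows.

1. Each attack is assigned an *exposure*, which is the value of a shortest path problem. Some gain makes the observer settle by time $T$ if and only if the exposure at $T$ is positive. The required gain does not depend on the number of switchings, and the graph need not have a spanning tree at any instant.
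2. The link-by-link duration bounds that the observer tolerates are characterized by a linear program. Outside this region, a single attack defeats every gain, and also every observer that averages with positive scalar weights.
3. An observer with one more scalar state tolerates all duration ratios below one, from arbitrary initial states.

The main challenge is the absence of a dwell time on a directed graph. The quadratic Lyapunov argument of [4] needs symmetry. Moreover, a non-Lipschitz coupling can overwrite a correct estimate with a wrong one in finite time. We address this with a pointwise inequality that bounds the estimation error by path costs (Lemma 4).

Several ideas are borrowed. Exposure is a timed version of evasion in graph searching and sensor coverage [12], [13]. Lemma 4 is modeled on parabolic Harnack inequalities [14] and uses intrinsic scaling [15]. Rejecting stale estimates by their age is due to Mitra, Richards, Bagchi and Sundaram [16], whose algorithm runs in discrete time with initialized counters.

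*Notation:* $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $|\cdot|_2$ is the Euclidean norm. We write $x^{[p]}=\operatorname{sign}(x)|x|^p$ and $x_+=\max\{x,0\}$. Scalar functions act on vectors componentwise.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The network is a directed graph $\bar{\mathcal G}$ on $\{0,1,\dots,N\}$. Node $0$ is the exosystem, and no edge enters it. An edge $(j,i)$ lets agent $i$ receive from node $j$.

Node $j$ is an *ancestor* of $i$ if $j=i$ or there is a directed path from $j$ to $i$. A *source component* is a strongly connected component that no edge enters. Every node has an ancestor in a source component. An *agent component* is a strongly connected component of $\bar{\mathcal G}$ other than $\{0\}$.

### B. DoS Attacks

The edges are partitioned into a set $\mathcal L$ of *links*. A link is either one directed edge or two opposite edges that are blocked together.

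An attack leaves a subgraph $\mathcal G(t)$ of live edges. This subgraph is right-continuous and switches finitely often on each bounded interval. Put $a_{ij}(t)=1$ if $(j,i)$ is live, and $a_{ij}(t)=0$ otherwise. Let $\Psi_\ell(t)$ be the total time in $[0,t]$ during which link $\ell$ is blocked.

### C. Useful Definitions and Lemmas

**Definition 1.** Take $s=t_0<\dots<t_m=t$ with the graph constant on each $[t_k,t_{k+1})$. A *route* from $(j,s)$ to $(i,t)$ is a sequence $j=j_0,\dots,j_m=i$ in which $j_k$ is an ancestor of $j_{k+1}$ in $\mathcal G(t_k)$. Its *cost* is the total length of the intervals $[t_k,t_{k+1})$ for which $j_k$ is not in a source component of $\mathcal G(t_k)$.

Let $d_{ji}(s,t)$ be the least cost, or $\infty$ if there is no route. The *exposures* are
$$E_i(t)=\min_{j\ne0}d_{ji}(0,t),\qquad E(t)=\min_{i\neq0}E_i(t).$$

One may picture the estimation error as a fugitive who runs along live edges and can rest only in source components.

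**Lemma 1.** The value $d_{ji}(s,t)$ does not depend on the partition. It is finite for $j=i$, and is at most $t-s$ whenever it is finite. For $s\le r\le t$,
$$d_{ji}(s,t)=\min_l\{d_{jl}(s,r)+d_{li}(r,t)\}.\tag{1}$$

*Proof:* Splitting an interval replaces a step from $j_k$ to $j_{k+1}$ by two steps through some node $l$. If $l$ is in a source component, so is its ancestor $j_k$. Hence $l=j_k$ is optimal, and the least cost is unchanged. The other claims follow directly. ∎

### D. Problem Formulation

As in [4], the agents and the exosystem are
$$
\begin{aligned}
\dot x_{is}&=x_{i(s+1)}+\phi_{is}^T(t,x_{i1},\dots,x_{is})\theta_i+b_{is}v,\quad s=1,\dots,n,\\
e_i&=x_{i1}+R_iv,\qquad \dot v=Sv,\quad v\in\mathbb R^q.
\end{aligned}\tag{2}
$$
Here $x_{i(n+1)}=u_i$ is the input, the $\phi_{is}$ are known smooth functions, $b_{is},R_i,S$ are known, and $\theta_i$ is an unknown constant. Agent $i$ keeps an estimate $\eta_i$ of $v$. Put $\eta_0=v$ and $\tilde\eta_i=\eta_i-v$.

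**Assumption 1.** For given $\rho_\ell\in[0,1)$ and $\nu>0$, one has $\Psi_\ell(t)\le\rho_\ell t+\nu$ for all $\ell\in\mathcal L$ and $t\ge0$.

**Assumption 2.** Node $0$ is an ancestor of every agent in $\bar{\mathcal G}$.

**Definition 2.** An observer *tolerates* $\rho=(\rho_\ell)$ if there is a $T$ such that $\tilde\eta_i(t)=0$ for all $i$ and $t\ge T$, for every initial state and every attack satisfying Assumption 1.

The problem is to determine which $\rho$ are tolerated, and then to bring each $e_i$ into a tunable residual set in a fixed time.

## III. Main Results

This section first treats an individual attack and then derives the exact tolerance. The observer with one extra state and the control strategy follow.

### A. Exact Condition for an Individual Attack

Consider the observer
$$\dot\eta_i=S\eta_i+\mu\sum_{j=0}^Na_{ij}(t)\,\psi(\eta_j-\eta_i),\qquad \psi(x)=\mu_1x+\mu_2x^{[\alpha]}+\mu_3x^{[\beta]},\tag{3}$$
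where $0<\alpha<1<\beta$, $\mu_1\ge0$ and $\mu,\mu_2,\mu_3>0$. The communicating stage of the observer in [4] has this form. The number $T_\psi=\int_0^\infty dx/\psi(x)$ is finite.

**Lemma 2.** The functions $y_i=\|\tilde\eta_i\|$ satisfy, almost everywhere,
$$\dot y_i\le\|S\|y_i+\mu\sum_ja_{ij}(t)\psi(y_j-y_i).\tag{4}$$
Moreover, on a node set that no live edge enters, the distance between two solutions grows at most at exponential rate $\|S\|$.

*Proof:* Differentiate a signed coordinate of $\tilde\eta_i$ that equals $y_i$, and use that $\psi$ is odd and increasing. This gives (4). Likewise, at a signed coordinate where the difference of two solutions is largest, the coupling terms contribute a nonpositive amount. ∎

Thus solutions exist for all $t\ge0$ and are unique forward in time. Once all errors vanish, they remain zero.

**Theorem 1.** For each $\epsilon\in(0,1)$ there is a constant $K$, depending only on $\epsilon$, $N$ and $\psi$, with the following property. If $\mu\ge K\|S\|$, then for every graph, attack and initial state, observer (3) satisfies
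$$\eta_i(t)=v(t)\quad\text{whenever}\quad E_i(t)\ge\epsilon t+K/\mu .$$

*Proof:* See Appendix A. ∎

The converse also covers a broad class of other observers. An *averaging observer* is one whose solutions satisfy
$$\dot\eta_i=S\eta_i+\sum_ja_{ij}(t)w_{ij}(t)(\eta_j-\eta_i),\qquad 0<w_{ij}(t)<\infty .\tag{5}$$
The scalar weights may depend in any way on time, states and history. On each closed interval between switchings, solutions are assumed to be $C^1$ and to satisfy (5) with that interval's graph.

This class includes linear observers with positive adaptive scalar gains. For $q=1$ it also includes (3) and the observer of [5].

**Theorem 2.** Suppose $E_i(T)=0$. Let $\tilde\eta_j(0)=r\xi$ for all agents, where $\xi\ne0$ and $r>0$.

(i) For (3), with any $S$ and $\mu$, the ratio $\|\tilde\eta_i(T)\|/r$ has a positive limit as $r\to0$ and also as $r\to\infty$.

(ii) For every averaging observer, $\tilde\eta_i(T)\ne0$.

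*Proof:* Part (i) is proved in Appendix B.

For (ii), put $y_l=\xi^Te^{-St}\tilde\eta_l$, so that $\dot y_l=\sum_ja_{lj}w_{lj}(y_j-y_l)$. The minimum of $y$ over a set that no live edge enters is nondecreasing. In particular, $y\ge0$.

If $y_l(t)=0$ at some $t\in(t_k,t_{k+1}]$, its left derivative is nonpositive, so all in-neighbors of $l$ vanish at $t$. Therefore, at such times, every node with a positive ancestor is positive.

Take a route $j_0,\dots,j_m=i$ of cost zero with $j_0\ne0$. Then $y_{j_0}(0)>0$. Suppose $y_{j_k}(t_k)>0$. The source component containing $j_k$ is positive just after $t_k$, and stays positive up to $t_{k+1}$. Hence $y_{j_{k+1}}(t_{k+1})>0$. By induction, $y_i(T)>0$. ∎

**Corollary 1.** For observer (3), a given attack and a given $T>0$, the following are equivalent.

(a) $E(T)>0$.

(b) For all sufficiently large $\mu$, all errors vanish on $[T,\infty)$ for every initial state.

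(c) For some $\mu$, all errors vanish at $T$ for all sufficiently small initial errors.

(d) For some $\mu$, the errors at $T$ are bounded independently of the initial state.

*Proof:* Under (a), apply Theorem 1 with $\epsilon=E(T)/(2T)$ and $\mu\ge K\max\{\|S\|,2/E(T)\}$ to obtain (b). Clearly (b) implies (c) and (d). Each of these implies (a) by Theorem 2(i). ∎

**Remark 1.** While $\mathcal G(t)$ has a spanning tree rooted at $0$, no agent lies in a source component. The assumptions of [4], under which some link is blocked for a total time of at most $t/p_d+\nu_d$, therefore give $E(t)\ge(1-1/p_d)t-\nu_d$. That setting is a special case of Theorem 1, although the gain bounds in [4] are explicit and the present ones are not.

### B. Exact Link-by-Link Tolerance

For a set $A$ of agents, let $\partial A$ be the set of links containing an edge that enters $A$. For each agent component $C$, define
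$$\Gamma_C=\min\Big\{\sum_\ell\rho_\ell\lambda_\ell:\ \lambda\ge0,\ \sum_{\ell\in\partial A}\lambda_\ell\ge1\ \text{ for all }\emptyset\ne A\subseteq C\Big\}.\tag{6}$$
Assumption 2 makes this program feasible. Let $\Gamma=\max_C\Gamma_C$.

**Theorem 3.** Under Assumption 2, observer (3) tolerates $\rho$ for some gain $\mu$ if and only if $\Gamma<1$. More precisely:

(i) If $\Gamma<1$, put $\epsilon=(1-\Gamma)^N/2$ and take $K$ from Theorem 1. For every $\mu\ge K\|S\|$, the observer tolerates $\rho$ with $T=(|\mathcal L|\nu+K/\mu)/\epsilon$.

(ii) If $\Gamma\ge1$, there is an attack satisfying Assumption 1 with $E\equiv0$. Under this attack, (c) and (d) of Corollary 1 fail for every $T$. Moreover, every averaging observer has a solution whose errors never all vanish.

*Proof:* (i) Let $\lambda^C$ solve (6). We may assume $\lambda^C\le1$, and that it is supported on links with an edge ending in $C$. These supports are disjoint for different $C$. Hence the sums $X_C=\sum_\ell\lambda_\ell^C$ total at most $|\mathcal L|$.

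Suppose a node of $C$ lies in a source component $A$ of $\mathcal G(t)$. Then $A\subseteq C$ and all links of $\partial A$ are blocked. So the blocked links have total $\lambda^C$-weight at least one. The measure of such times in $[0,s]$ is therefore at most
$$\sum_\ell\lambda^C_\ell\Psi_\ell(s)\le\Gamma s+\nu X_C.$$

A route that starts at an agent visits distinct agent components $C_1,\dots,C_p$, with $p\le N$. It does so on consecutive intervals $[s_{k-1},s_k)$, where $s_0=0$ and $s_p=t$. Its cost $c_k$ on the $k$th interval thus satisfies
$$(1-\Gamma)s_k\le s_{k-1}+c_k+\nu X_{C_k}.$$
Multiplying by $(1-\Gamma)^{k-1}$ and summing gives
$$E(t)\ge(1-\Gamma)^Nt-|\mathcal L|\nu.$$
Theorem 1 now applies.

(ii) Choose $C$ with $\Gamma_C\ge1$. By linear programming duality and rescaling, there are weights $\pi_A\ge0$ on the nonempty subsets of $C$ such that
$$\sum_A\pi_A=1,\qquad\sum_{A:\,\ell\in\partial A}\pi_A\le\rho_\ell\quad\text{for every }\ell .$$
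The attacker cycles through the sets with $\pi_A>0$ and uses two phases for each.

- In a *transfer phase* it blocks exactly $\partial C$. The $k$th transfer phase overall lasts $2^{-k-1}\nu$.
- In the following *holding phase* it blocks exactly $\partial A$, for a time $\pi_A\nu/2$.

Each cycle lasts at least $\nu/2$, and its holding phases block $\ell$ for at most $\rho_\ell\nu/2$. All transfer phases together last $\nu/2$. Hence
$$\Psi_\ell(t)\le(2t/\nu+1)\rho_\ell\nu/2+\nu/2\le\rho_\ell t+\nu .$$

During a transfer phase, $C$ is a source component. During a holding phase, $A$ contains one. A route can use each transfer phase to reach a source component of the next holding phase, and then stay there. Its cost is zero, so $E\equiv0$. Theorem 2 gives the remaining claims. ∎

**Corollary 2.** Under Assumption 2, let all ratios equal $\rho$.

(i) If each directed edge is a separate link, then $\Gamma<1$ if and only if $\rho<1/\max_C|C|$.

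(ii) Suppose the agents form a connected undirected graph whose opposite edges are blocked together. Then $\Gamma<1$ if and only if $\rho<2/\mathrm{HK}$. Here $\mathrm{HK}$ is the least total of nonnegative link weights giving every cut of $\{0,\dots,N\}$ weight at least two. This threshold lies in $[1/N,\,2/(N+1)]$. It equals $2/(N+1)$ if the underlying undirected graph has a Hamiltonian cycle.

*Proof:* (i) The sets $\partial\{i\}$ are disjoint, so $\Gamma_C\ge\rho|C|$. For equality, take a spanning tree rooted at $0$ and give weight one to its edges that end in $C$.

(ii) By (6), $\Gamma=\rho\,\mathrm{HK}/2$. The singleton cuts give $\mathrm{HK}\ge N+1$, and a Hamiltonian cycle attains this value. A doubled spanning tree gives $\mathrm{HK}\le2N$. ∎

**Remark 2.** The quantity $\mathrm{HK}$ is the Held–Karp bound for the traveling salesman problem in the shortest path metric of the network [17], [18]. Corollary 2 shows that redundancy helps little. Even in a complete network where every agent is linked to the exosystem, the tolerance is of order $1/N$.

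### C. A Fixed-Time Observer with One Extra State

The limit $\Gamma<1$ is a property of the observer. A designer who knows a spanning tree could discard all other edges, after which Corollary 2(i) gives threshold one. The following observer reaches the same threshold without knowing the graph.

Give agent $i$ an age $\tau_i\in[0,\infty)$, which is sent along with $\eta_i$. Set $\tau_0=0$ and $g_{ij}=(\tau_i-\tau_j)_+$, and let
$$
\begin{aligned}
\dot\eta_i&=S\eta_i+T_\psi\,e^{\|S\|(1+\tau_i)}\sum_ja_{ij}(t)\,g_{ij}^2\,\psi(\eta_j-\eta_i),\\
\dot\tau_i&=1-\sum_ja_{ij}(t)\,g_{ij}^2\min\{1,g_{ij}\}^\beta .
\end{aligned}\tag{7}
$$
For each live graph, the right-hand side is continuous and time-invariant. It does not involve $N$, $\rho$ or $\nu$.

**Theorem 4.** Under Assumption 2, observer (7) tolerates every $\rho$ with $\bar\rho=\max_\ell\rho_\ell<1$. For all initial estimates and all nonnegative initial ages, one may take
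$$T=\frac{2N+1+N\nu}{(1-\bar\rho)^N}.$$

*Proof:* One has $0\le\tau_i(t)\le\tau_i(0)+t$. As in Lemma 2, the largest error grows at most exponentially. So every solution is forward complete.

The time stamps $\sigma_i=t-\tau_i$ are nondecreasing. They satisfy $\sigma_i(0)\le0$ and $g_{ij}=(\sigma_j-\sigma_i)_+$.

*Step 1: the time stamp bounds the error.* For $0<\sigma\le1$, define $\Phi(\sigma)$ by
$$\int_{\Phi(\sigma)}^\infty \frac{dx}{\psi(x)}=T_\psi\sigma .$$
Put $\Phi=0$ for $\sigma\ge1$ and $\Phi=\infty$ for $\sigma\le0$. On $(0,\infty)$ one has $\Phi'=-T_\psi\psi(\Phi)$, so $\Phi$ is convex. Since $\Phi(\sigma+1)=0$,
$$\Phi(\sigma)-\Phi(\sigma+g)\ge\min\{1,g\}\,\Phi(\sigma)\qquad(\sigma>0,\ g\ge0).\tag{8}$$

Let $y_i=e^{-\|S\|t}\|\tilde\eta_i\|$ and $U=\max_i(y_i-\Phi(\sigma_i))_+$. Since $\Phi(0^+)=\infty$, the function $U$ is locally Lipschitz, and $U(0)=0$.

Suppose $U>0$ and agent $i$ attains the maximum. For each $j$ with $g_{ij}>0$, (8) gives
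$$y_i-y_j\ge\Phi(\sigma_i)-\Phi(\sigma_j)\ge\min\{1,g_{ij}\}\Phi(\sigma_i).$$
Also, $\psi(cx)\ge c^\beta\psi(x)$ for $c\in[0,1]$ and $x\ge0$. The argument for (4) then yields
$$\dot y_i\le-T_\psi e^{\|S\|(1-\sigma_i)}\psi(\Phi(\sigma_i))\,\dot\sigma_i\le\frac{d}{dt}\Phi(\sigma_i).$$
The last inequality holds because the exponential is at least one if $\sigma_i<1$, and both sides vanish otherwise. Thus $\dot U\le0$ almost everywhere, and $U\equiv0$. In particular, $\tilde\eta_i=0$ once $\sigma_i\ge1$.

*Step 2: the time stamps reach one.* Suppose $\sigma_j(s)\ge c$, and edge $(j,i)$ is live for total time at least one in $[s,t]$. We claim $\sigma_i(t)\ge c-1$. Otherwise $z=c-\sigma_i$ exceeds one throughout $[s,t]$ and satisfies $\dot z\le-a_{ij}z^2$. This gives $1/z(t)>1$, a contradiction.

Put $T_0=N+1$ and $T_k=(T_{k-1}+\nu+1)/(1-\bar\rho)$. By Assumption 1, every edge is live for total time at least one in $[T_{k-1},T_k]$. Since $\sigma_0(T_0)=N+1$, an agent at distance $k$ from node $0$ has $\sigma_i(T_k)\ge N+1-k\ge1$. Finally, $T_N\le T$. ∎

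**Remark 3.** For $q=1$ and $S=0$, the extra state cannot be dispensed with among rules that treat all edges alike. Consider any continuous rule $\dot\eta_i=\sum_ja_{ij}f(\eta_i,\eta_j)$. If it makes a single unattacked agent converge to every constant $v$ from every initial state, then $f(x,v)$ has the sign of $v-x$. It is therefore an averaging observer, and fails whenever $\Gamma\ge1$.

**Remark 4.** Assumption 1 allows ever longer outages, during which the ages grow. If it holds from every starting time, Step 2 applied from each starting time shows that the ages remain bounded.

### D. Distributed Practical Fixed-Time Control Strategy

The controller is standard nonlinear damping [19], and needs no derivative of the observer state. Drop the index $i$. Write $\dot\eta=S\eta+\Delta$ and $\omega=(\theta,\tilde\eta,\Delta)$.

Start from $z_0=0$ and $\chi_0=-R\eta$, and put $z_s=x_s-\chi_{s-1}$. Then
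$$\dot z_s=x_{s+1}+f_s+p_s^T\omega,$$
where $f_s$ and $p_s$ are known smooth functions of $(t,x_1,\dots,x_s,\eta)$. For a gain $k>0$, define recursively
$$\chi_s=-z_{s-1}-f_s-kz_s^3-k|p_s|_2^2z_s,\qquad u=\chi_n .\tag{9}$$

**Theorem 5.** Under Assumptions 1 and 2, use (9) with observer (7). Alternatively, if $\Gamma<1$, use it with (3) and a gain as in Theorem 3(i). Let $T$ be the observer's settling bound. Then all solutions are forward complete, and for every initial state,
$$e_i(t)^2\le\frac{n}{2k}\Big(|\theta_i|_2+\frac1{t-T}\Big),\qquad t>T.$$
Suppose also that $v$ is bounded, and that each $\phi_{is}$ and its derivatives are bounded uniformly in $t$ on bounded state sets. Then $x_i$, $\eta_i$ and $u_i$ are bounded.

*Proof:* For $V=\frac12\sum_sz_s^2$, completing squares gives
$$\dot V\le-\frac{4k}{n}V^2+\frac{n}{4k}|\omega|_2^2 .$$
The observer does not depend on $x$, so $\omega$ is locally bounded and no finite escape occurs. For $t>T$, one has $\omega=(\theta,0,0)$ and $e=z_1$. Comparison with the supersolution $\frac n{4k}\big(|\theta|_2+\frac1{t-T}\big)$ proves the estimate. Boundedness follows recursively from $x_s=z_s+\chi_{s-1}$. ∎

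## IV. Examples

*Example 1.* The network simulated in [4] has $N=4$ and the six links $01$, $02$, $12$, $23$, $34$, $14$. Let all ratios equal $\rho$. The duration assumption of [4] is then guaranteed only for $\rho<1/6$.

The cycle $0,1,4,3,2,0$ is Hamiltonian, so the exact threshold of (3) is $2/5$. At $\rho=2/5$, the attack of Theorem 3 gives weight $1/5$ to each of $\{1\}$, $\{2\}$, $\{3\}$, $\{4\}$ and $\{1,2,3,4\}$. If opposite edges can be attacked separately, the threshold drops to $1/4$. In both cases, (7) tolerates every $\rho<1$.

*Example 2.* Let $N=2$, and let the only live edge alternate between $(0,1)$ and $(1,2)$ on unit intervals. There is never a spanning tree. A route pays at node $1$ in the first phase and at node $2$ in the second, and it can move from $1$ to $2$ only once. Thus $E(t)\ge t/2-1$, and (3) converges in a fixed time for large $\mu$.

Now also let $(2,1)$ be live in the second phase. Node $2$ then always lies in a source component, so $E\equiv0$. Restoring an edge has destroyed fixed-time convergence for every gain.

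## V. Conclusions

This paper has determined which individual DoS attacks, and which link-by-link duration bounds, the signed-power observer can withstand on a directed graph. The answers are positive exposure and $\Gamma<1$, respectively, and neither requires a dwell time. One extra scalar state raises the tolerance to all ratios below one. The constant $K$ produced by the proof is very conservative, and its true dependence on $N$ remains open.

## Appendix A: Proof of Theorem 1

Multiplying time by $\mu$, we may take $\mu=1$ and replace $\|S\|$ by $\gamma=\|S\|/\mu$. All constants below may depend on $N$ and $\psi$, but not on the attack. Put $\psi_D(x)=\psi(Dx)/\psi(D)$. Then
$$Q^\alpha\le\psi_D(Q)\le Q^\beta\qquad(Q\ge1,\ D>0).\tag{10}$$
Locally uniformly, $\psi_D(x)$ tends to $x^{[\alpha]}$ as $D\to0$ and to $x^{[\beta]}$ as $D\to\infty$.

The *cone* of $(i,t)$ is $\mathcal C(r)=\{j:d_{ji}(r,t)<\infty\}$. It is piecewise constant and shrinks as $r$ increases. For $r<t$, no edge of $\mathcal G(r)$ enters it. It contains the cone of each of its points.

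A Lipschitz function $y$ on $[s,t]$ is a *subsolution* on this cone if
$$\dot y_l(r)\le\sum_ja_{lj}(r)\psi(y_j(r)-y_l(r))\quad\text{for almost every }r\text{ and all }l\in\mathcal C(r).$$
Differentiating at a maximizing node gives the maximum principle:
$$r\mapsto\max_{l\in\mathcal C(r)}y_l(r)\ \text{ is nonincreasing.}\tag{11}$$

The proof has three parts. Part I sharpens (11), Part II turns this into an inequality involving route costs, and Part III applies that inequality to the errors.

### Part I: A quantitative maximum principle

Say that $P(\epsilon,L,a,A)$ *holds at scale $D$* if the following is true for every attack and subsolution. Whenever
$$t-s=LD/\psi(D),\qquad \max_{l\in\mathcal C(s)}y_l(s)\le M,\qquad y_i(t)\ge M-aD,$$
some node $j$ satisfies
$$d_{ji}(s,t)\le\epsilon(t-s),\qquad y_j(s)\ge M-AD.$$

**Lemma 3.** Fix $\epsilon,L>0$.

(i) For each $a>0$ there is an $A$ such that $P(\epsilon,L,a,A)$ holds at all sufficiently small scales.

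(ii) There is an $a>0$ such that $P(\epsilon,L,a,1)$ holds at all sufficiently large scales.

*Proof:* Put $z=(M-y)/D$ and rescale the time interval to $[0,L]$. By (11), $z\ge0$ on the cone. For $l$ in the cone and any $j$,
$$\dot z_l\ge-N\psi_D(z_l),\qquad \dot z_l\ge a_{lj}\psi_D(z_j-z_l)-N\psi_D(z_l).\tag{12}$$
Let $F(b)$ be the value at time $L$ of the solution of $\dot\zeta=N\psi_D(\zeta)$, $\zeta(0)=b>0$. If $l\in\mathcal C(r)$ and $z_l(r)\le b$, the first inequality gives $z_l\le F(b)$ on $[0,r]$.

With $h=\epsilon L/N^3$, define
$$b_1=F(a),\qquad b_k'=b_k+\psi_D^{-1}\Big(\frac{b_k+NL\psi_D(b_k)}h\Big),\qquad b_{k+1}=F(b'_k).$$
Suppose for now that $b_{N+1}$ is finite. We construct decreasing times $r_k$ and increasing sets $\mathcal A_k\subseteq\mathcal C(r_k)$ of size $k$, with $z\le b_k$ on $\mathcal A_k\times[0,r_k]$. Start with $r_1=L$ and $\mathcal A_1=\{i\}$.

Go backward from $r_k$ until the time during which some live edge enters $\mathcal A_k$ totals $\epsilon L/N$. Call that instant $r_{k+1}$. If there is no such instant in $[0,r_k]$, stop and keep $\mathcal A_k$ down to time $0$.

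Otherwise, some entering edge $(j,l)$ is live for time at least $h$ in $[r_{k+1},r_k)$. If $z_j>b_k'$ whenever this edge is live, integrating (12) gives $z_l(r_k)>b_k$, which is false. So at some such time, $j$ is in the cone and $z_j\le b_k'$. Put $\mathcal A_{k+1}=\mathcal A_k\cup\{j\}$.

Now build a route backward from $(i,L)$, using a partition that contains all the $r_k$. If no live edge enters the current $\mathcal A_k$, step to an ancestor in a source component, which necessarily lies in $\mathcal A_k$. Otherwise stay in place. Only the stages $k\le N$ incur cost, each at most $\epsilon L/N$. The route thus costs at most $\epsilon L$ and starts where $z\le b_{N+1}$.

As $D\to0$ or $D\to\infty$, the number $b_{N+1}$ converges to its value for the limiting power, provided that value is finite. For $x^{[\alpha]}$ it is always finite, which proves (i). For $x^{[\beta]}$ it is finite for small $a$ and tends to zero with $a$, which proves (ii). ∎

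### Part II: The route inequality

**Lemma 4.** For each $\epsilon\in(0,1)$ there is a $K$ such that, for every attack, every subsolution and every $D>0$, with $\kappa=\psi(D)$,
$$y_i(t)\le\max_j\{y_j(s)-\kappa d_{ji}(s,t)\}+\epsilon\kappa(t-s)+KD.\tag{13}$$

*Proof:* *Step 1: there is a $K$ for which (13) holds whenever $D\ge K$.* We use induction on an upper bound $m$ for $|\mathcal C(s)|$, for all $\epsilon$ at once. For $m=1$, the cost is zero and $y_i$ is nonincreasing.

Let $K'\ge1$ be the constant for $m-1$ and $\epsilon^2/64$. Put $L=16\epsilon^{-2}(8K'/\epsilon)^\beta$. Take $a$ from Lemma 3(ii) for $\epsilon/4$ and $L$, and choose $Q\ge1$ with $Q^\alpha\ge L/a$. Define
$$B_k=(1+\epsilon/4)^kQD,\qquad u_k=(1+\epsilon/2)^kLB_0/\psi(B_0).$$
By (10), $LQ^{-\beta}B_0\le\kappa u_0\le aB_0$. Hence there is a $k^*$, independent of $D$, with
$$B_{k^*}<\tfrac34\epsilon\kappa u_{k^*}.\tag{14}$$
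Choose $K$ larger than $K'$, than $(1+\epsilon/2)^{k^*}aQ$, and than the scale required in Lemma 3(ii).

Suppose (13) fails for some $D\ge K$. Set
$$W_l(r)=\max_j\{y_j(s)-\kappa d_{jl}(s,r)\},\qquad H(r)=\max_{l\in\mathcal C(r)}\{y_l(r)-W_l(r)\}-\epsilon\kappa(r-s).$$
By (1),
$$W_l(r)\ge W_j(r')-\kappa d_{jl}(r',r)\qquad(r'\le r).\tag{15}$$
Together with (11), this shows that $H(r)-\kappa r$ is nonincreasing. Also $H(s)=0$ and $H(t)>KD$. So there is a first time $t^*$ with $H(t^*)=KD$. Before that time $H<KD$, and $t^*-s\ge KD/\kappa\ge u_{k^*}$.

Let $i^*$ attain the maximum at $t^*$. Subtract a constant from $y$ so that $y_{i^*}(t^*)=0$, and write $d_j(u)=d_{ji^*}(t^*-u,t^*)$. From $H(t^*-u)\le H(t^*)$ and (15),
$$y_j(t^*-u)\le\kappa\big(d_j(u)-\epsilon u\big)\qquad(0\le u\le u_{k^*}).\tag{16}$$

We claim that for every $k\le k^*$ there is a node $j_k$ with
$$d_{j_k}(u_k)\le\epsilon u_k/4,\qquad y_{j_k}(t^*-u_k)\ge-B_k.\tag{17}$$
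By (16), this implies
$$B_k\ge\tfrac34\epsilon\kappa u_k,\tag{18}$$
which contradicts (14) at $k=k^*$.

For $k=0$, (16) bounds $y(t^*-u_0)$ on the cone of $(i^*,t^*)$ by $M=\kappa u_0\le aB_0$. Lemma 3(ii) at scale $B_0$ gives (17).

Assume (17) for some $k<k^*$, and put $w=u_{k+1}-u_k=\epsilon u_k/2$. At time $t^*-u_{k+1}$, every node $l$ in the cone of $(j_k,t^*-u_k)$ has $d_l(u_{k+1})\le3\epsilon u_k/4$. Hence $y_l<0$ there, by (16). By (11), the cone of $(i^*,t^*)$ contains a node with $y\ge0$ at the same time. The former cone therefore has at most $m-1$ nodes.

Define $\kappa_k=\psi(D_k)=8B_k/(\epsilon w)$. By (18), the decrease of $B_k/u_k$, and (10),
$$\kappa\le\kappa_k\le\frac{16B_0}{\epsilon^2u_0}=\Big(\frac{\epsilon}{8K'}\Big)^\beta\psi(B_0)\le\psi\Big(\frac{\epsilon B_0}{8K'}\Big).$$
Thus $K'\le D_k\le\epsilon B_k/(8K')$. The induction hypothesis gives a node $l$, with a route of cost $d'$ to $(j_k,t^*-u_k)$, such that
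$$y_l(t^*-u_{k+1})-\kappa_kd'\ge-B_k-\frac{\epsilon^2}{64}\kappa_kw-K'D_k\ge-B_{k+1}.$$
Since $y_l<0$, it follows that $d'\le2B_k/\kappa_k=\epsilon w/4$. So $j_{k+1}=l$ satisfies (17), and Step 1 is complete.

*Step 2: Lemma 3(i) holds at all scales.* Fix $\epsilon\in(0,1)$, $L$ and $a$. Lemma 3(i) covers $D\le D_0$ for some $D_0>0$. For $D\ge D_0$, one has $\psi_D(Q)\ge c_0Q^\beta$, where $c_0=\mu_3D_0^\beta/\psi(D_0)$.

Let $K$ be the constant of Step 1 for $\epsilon/2$. Choose $Q\ge1$ with $QD_0\ge K$ and $a+KQ\le\epsilon Lc_0Q^\beta/2$. Under the hypotheses of $P$, apply Step 1 with $\kappa'=\psi(QD)$. It gives a node $j\in\mathcal C(s)$ with
$$y_j(s)-\kappa'd_{ji}(s,t)\ge M-\epsilon\kappa'(t-s).$$
Since $y_j(s)\le M$, we obtain $d_{ji}(s,t)\le\epsilon(t-s)$. By (10), also $y_j(s)\ge M-LQ^\beta D$.

*Step 3: (13) holds at all scales.* Put $L_1=1$. By Step 2, choose $A_k\ge L_k$ such that $P(\epsilon/2,L_k,L_k,A_k)$ holds at every scale, and put $L_{k+1}=2A_k/\epsilon$. The intervals
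$$(\epsilon L_kD/2,\ A_kD],\qquad k=1,\dots,N^2+1,$$
are disjoint. There are at most $N^2$ positive differences $y_j(s)-y_l(s)$, so one of these intervals contains none. With that $k$, let $s'=s+L_kD/\kappa$.

Suppose $s'\le t$, and take $l\in\mathcal C(s')$. We show that
$$y_l(s')\le\max_j\{y_j(s)-\kappa d_{jl}(s,s')\}+\epsilon\kappa(s'-s).\tag{19}$$
Let $M$ be the maximum of $y(s)$ on the cone of $(l,s')$. If $y_l(s')<M-L_kD$, the maximizing node gives (19), since its route costs at most $s'-s$.

Otherwise, $P$ gives a node $j$ with $\kappa d_{jl}(s,s')\le\epsilon L_kD/2$ and $M-y_j(s)\le A_kD$. By the choice of $k$, in fact $M-y_j(s)\le\epsilon L_kD/2$. Since $y_l(s')\le M$, (19) follows again.

Repeat from $s'$, and join the resulting inequalities by (1). The last, incomplete interval is shorter than $L_{N^2+1}D/\kappa$. By (11), it adds an error of at most $L_{N^2+1}D$. This proves (13). ∎

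### Part III: Fixed-time convergence

Put $\epsilon'=4^{-\beta}\epsilon/8$, $\delta=2^{-\beta-1}$ and $\underline\mu=\min\{\mu_2,\mu_3\}$. Let $K'$ be the constant of Lemma 4 for $\epsilon'$. Choose $c\in(0,1]$ with $2K'c^{1/\beta}\le\epsilon'\delta$, and assume $\gamma\le\epsilon'c\underline\mu$.

For $\Lambda\ge\underline\mu$, define
$$k(x)=c\min\{\psi(x),\Lambda(x+x^\beta)\},\qquad\Theta(y)=\int_y^\infty\frac{dx}{k(x)} .$$
Then $k$ is increasing, $k(2x)\le2^\beta k(x)$, $k(x)\ge c\underline\mu x$, and $\Theta(0)=\infty$. With $y_i=\|\tilde\eta_i\|$, we claim that every agent satisfies
$$G_i(t):=E_i(t)-\epsilon t-\Theta(y_i(t))\le0.\tag{20}$$

Suppose instead that the supremum $G^*$ over all agents and some finite horizon is positive. Where $G_i>0$, the value $y_i$ lies in a compact subset of $(0,\infty)$. We can therefore choose $(i,t)$ such that, with $Y=y_i(t)$ and $w=\delta Y/k(Y)$,
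$$G_i(t)>\max\{0,\ G^*-\epsilon w/2\}.$$
The properties of $k$ give
$$\Theta(Y)-\Theta(2Y)\ge2w,\qquad\Theta(Y/2)-\Theta(Y)\ge w.\tag{21}$$
In particular, $t\ge E_i(t)>\Theta(Y)>w$.

For an agent $j$ in the cone of $(i,t)$ at time $r\in[t-w,t]$, (1) and $G_j(r)\le G^*$ give
$$\Theta(y_j(r))\ge\Theta(Y)-d_{ji}(r,t)+\epsilon(t-r)-\epsilon w/2.\tag{22}$$
By (21), $y\le2Y$ on this part of the cone. By (4), $y(r)-2\gamma Y(r-t+w)$ is then a subsolution there.

Let $\kappa=k(2Y)=\psi(D)$, and define $Y'$ by $\Theta(Y')=\Theta(Y)+\epsilon w/2$. By (21), $Y'\ge Y/2$. Hence
$$Y-Y'\ge k(Y/2)\epsilon w/2\ge4\epsilon'\kappa w.$$
Since $|\Theta'|\ge1/\kappa$ on $(0,2Y]$, (22) at $r=t-w$ yields
$$y_j(t-w)-\kappa d_{ji}(t-w,t)\le Y'.$$
This also holds for node $0$, where $y_0=0$. Lemma 4 now gives
$$Y\le Y-4\epsilon'\kappa w+\epsilon'\kappa w+K'D+2\gamma Yw.$$

Since $\kappa\le c\psi(2Y)$, one has $D\le2c^{1/\beta}Y$. Therefore $K'D\le\epsilon'\delta Y\le\epsilon'\kappa w$. The bound on $\gamma$ gives $2\gamma Yw\le\epsilon'\kappa w$. Thus $Y\le Y-\epsilon'\kappa w$, a contradiction. This proves (20).

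Letting $\Lambda\to\infty$ in (20) shows that $y_i(t)>0$ implies $E_i(t)-\epsilon t<T_\psi/c$. Undoing the time scaling proves Theorem 1 with
$$K=\max\{T_\psi/c,\ 1/(\epsilon'c\underline\mu)\}.\qquad∎$$

## Appendix B: Proof of Theorem 2(i)

Put $p=\alpha$ for the limit $r\to0$, and $p=\beta$ for $r\to\infty$. By Lemma 2, $z=\tilde\eta/r$ is bounded on bounded intervals, uniformly in $r$. It satisfies
$$\dot z_l=Sz_l+\Lambda\sum_ja_{lj}\psi_r(z_j-z_l),\qquad\Lambda=\mu\psi(r)/r\to\infty .$$
In the fast time $\Lambda t$, each coordinate of every locally uniform limit solves
$$\zeta_l'=J_l(\zeta):=\sum_ja_{lj}(\zeta_j-\zeta_l)^{[p]}.\tag{23}$$
Such limits exist along subsequences by the Arzelà–Ascoli theorem. As in Lemma 2, (23) has unique forward solutions.

Take a route $j_0,\dots,j_m=i$ of cost zero with $j_0\ne0$. We show by induction that
$$z_l(t_k)\to h_l^k\,e^{St_k}\xi\quad\text{for all }l,\qquad h^k\ge0,\qquad h^k_{j_k}>0.$$
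The case $k=0$ is clear, and $k=m$ proves the theorem. For the induction step, keep the graph equal to $\mathcal G(t_k)$ at all later times. This does not change $z(t_{k+1})$.

*Step 1: source components.* On a source component $A$, the solution of (23) starting from $h^k$ converges to a common value $c_A\ge0$. Indeed, its maximum is nonincreasing, and so is constant along every limiting trajectory. On such a trajectory, the in-neighbors of a maximizing node are also maximizers. Strong connectivity then makes all values equal. If $j_k\in A$, the positivity argument of Theorem 2(ii) gives $c_A>0$.

Since (23) is odd and homogeneous, the initial value $bh^k$ leads to the limit $bc_A$ for every real $b$. Thus, after a sufficiently long fixed fast time, $z$ is asymptotically as close as desired to $c_Ae^{St}\xi$ on $A$. The latter is an exact solution on $A$ for every $r$. By Lemma 2,
$$z_l(t)\to c_Ae^{St}\xi\qquad(l\in A),$$
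locally uniformly for $t>t_k$.

*Step 2: the other nodes.* We use a comparison principle: if $J(f)\ge0\ge J(g)$ and $f\le g$ on all source components, then $f\le g$. To see this, let $l$ maximize $f-g$. Then $J_l(f)\le J_l(g)$ term by term, so equality holds. Every in-neighbor of $l$ is therefore a maximizer, and the maximum propagates to a source component.

Take a fast-time limit of $z$ centered at $t_{k+1}$. Each coordinate is a bounded solution of (23) on $\mathbb R$, and is constant on source components by Step 1. Let $f_l$ and $g_l$ be the supremum and infimum of $\zeta_l$. Each can be approached along times where $\zeta_l'\to0$, so $J(f)\ge0\ge J(g)$. By comparison, $f=g$. Hence the limit is an equilibrium, and comparison shows that its source values determine it uniquely.

By homogeneity, this equilibrium is $h^{k+1}_le^{St_{k+1}}\xi$, where $J(h^{k+1})=0$ and $h^{k+1}=c_A$ on each source component $A$. Comparison gives $h^{k+1}\ge0$. If $h^{k+1}$ vanishes at a node, then $J(h^{k+1})=0$ forces it to vanish at all ancestors of that node. The ancestor $j_k$ of $j_{k+1}$ lies in a source component with $c_A>0$. Therefore $h^{k+1}_{j_{k+1}}>0$, which completes the induction. ∎
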